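# Evolutionary Policy Iteration under the Best Sampling Regime: A Three-Halves Law for the Worst-Case Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constants, how many cost evaluations Evolutionary Policy Iteration–Monte Carlo (EPI-MC) needs in the worst case when its sampling schedule is chosen optimally in advance. Costs lie in $[0,1]$, the number $N$ of actions is large, each iteration has $k\le N$ mutants, and the local mutation probability $p$ is fixed. For $0<p<1$, an expected optimality gap of $\epsilon\le1/40$ requires and can be achieved with $\Theta((N^{3/2}/\sqrt k+N\log N)/\epsilon^2)$ evaluations. For $p=0$ the first term disappears. Thus, for fixed $k$, local search makes the worst case polynomially more expensive than enumerating the actions. Our optimal schedule takes its largest samples in a short final burst, while power-law schedules need $\Omega(N^2/(k\epsilon^2))$ evaluations when $0<p<1$.

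**Index Terms**

Evolutionary Policy Iteration, sampling schedule, sample complexity, local search, common random numbers.

## I. INTRODUCTION

This article asks how the cost of running EPI-MC grows with the number of actions. Hannah and Powell [1] obtained EPI-MC by adding a sampling schedule to the Evolutionary Policy Iteration of Chang et al. [2]. The method keeps one elite action, compares it with local and global mutants on a fresh common sample, and retains the winner. Convergence is established in [1] for sample sizes growing like $t^\gamma$ in iteration $t$, with $\gamma>2$. That result concerns one problem at a time. It does not show the influence of the size of the action space, although large action spaces are the reason for using the method.

The setting is a set $\mathcal A$ of $N$ actions, exogenous information $W$, and a cost $R(a,W)\in[0,1]$. We wish to solve

$$
\mu^*=\min_{a\in\mathcal A}\mu(a),\qquad \mu(a)=\mathbb E\,R(a,W).
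$$

Suppose each iteration has $k\le N$ mutants, each of them local with a fixed probability $p\in(0,1)$. For large $N$ and $\epsilon\le1/40$, we show that the cheapest deterministic schedule with expected gap at most $\epsilon$ on every problem uses

$$
\Theta\!\left(\frac{N^{3/2}/\sqrt k+N\log N}{\epsilon^2}\right)
$$

cost evaluations. For $p=0$ the order is $N\log N/\epsilon^2$. By comparison, enumerating all actions on one sample takes $O(N\log N/\epsilon^2)$ evaluations [3], and adaptive elimination takes $O(N/\epsilon^2)$ at fixed confidence [4].

The exponent has a simple origin. Take $k=1$. Local mutation can carry the elite up a path of many small steps, each hidden by the noise. A global mutant lands on a path of length $L$ about once in $N/L$ iterations, so a climb of length $L\approx\sqrt N$ can be completed without interruption. To prevent a total rise of $\epsilon$, each of the last $\sqrt N$ or so iterations must resolve differences of size $\epsilon/\sqrt N$. This takes about $N/\epsilon^2$ samples per iteration. We prove that no problem is worse, and that the earlier iterations can be much cheaper.

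Convergence of random search under growing samples was studied by Devroye [5] and Homem-de-Mello [6]. Rates for search without local mutation are given by Chia and Glynn [7] and, with an acceptance threshold, by Zhou and Spall [8]. The closest finite-time results assume separated costs. Akimoto et al. [9] show that resampling adds only a logarithmic factor to the noise-free runtime for discrete costs with Gaussian noise. Brandt et al. [10] treat a single uniform challenger and show that order $\delta^{-2}\log N$ duels per iteration retain an action that wins each duel with probability at least $1/2+\delta$. These bounds deteriorate as costs approach one another, whereas ours are uniform in the costs. Qian et al. [11] give problems on which resampling fails because the noise is biased; our noise is unbiased. The idea that noise can drive a chain uphill is familiar from Brownian ratchets [12] and from transient noisy Metropolis chains [13]. We know of no earlier determination of the optimal worst-case budget for elitist search with local mutation.

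Section II defines the budget and presents the schedule. Section III proves the matching bounds. Section IV applies them to power-law schedules and to the R&D portfolio problem of [1], and Section V contains concluding remarks.

## II. EPI-MC AND ITS BUDGET

A *problem* consists of the cost $R$, the law of $W$, nonempty neighborhoods $\mathcal N(a)\subseteq\mathcal A$, and an initial action $Z_0$. A *schedule* is a deterministic sequence of positive integers $\xi_1,\dots,\xi_n$. We draw the mutants independently, as in the pseudocode of [1], and break ties by any fixed rule.

**Algorithm 1: EPI-MC.** For $t=1,\dots,n$:

1. Draw $k$ mutants. Each is *local* with probability $p$, and then uniform on $\mathcal N(Z_{t-1})$. Otherwise it is *global*, and uniform on $\mathcal A$. The population $\Lambda(t)$ consists of the mutants and $Z_{t-1}$.
2. Draw $\xi_t$ fresh independent outcomes of $W$. Let $v_t(a)$ be the average of $R(a,\cdot)$ over them.
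3. Let $Z_t$ minimize $v_t$ over $\Lambda(t)$.

The *budget* of the schedule is $B=(k+1)\sum_t\xi_t$, and the *expected gap* is $\mathbb E\,\mu(Z_n)-\mu^*$. A schedule is *$\epsilon$-accurate* if the expected gap is at most $\epsilon$ on every problem with $N$ actions. Let $B^*(N,k,\epsilon)$ be the least budget of such a schedule, with $n$ free.

Throughout, $1\le k\le N$ and

$$
\nu=\sqrt{N/k}.
$$

Logarithms are natural. The positive constants $c$ and $C$ may change from line to line and depend only on $p$ unless stated otherwise.

Our schedule is indexed by the number $u$ of iterations that remain. For real $u\ge0$ define

$$
f(u)=\frac{\nu^2}{(1+u/\nu)^{4/3}},\qquad g(u)=\frac{\log N}{\sqrt y\,(1+y)},\quad\text{where } y=\frac{1+u}{\nu^2}.
$$

If $p=0$, set $f=0$ instead. For a constant $K=K(p)$ to be chosen, let

$$
n=\left\lceil\frac{\nu^2\log(2/\epsilon)}{1-p}\right\rceil,\qquad \xi_{n-u}=\left\lceil K\epsilon^{-2}\bigl(f(u)+g(u)\bigr)\right\rceil\quad(0\le u<n). \tag{1}
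$$

The term $f$ guards against a gradual climb. The term $g$ guards against single large errors.

## III. THE OPTIMAL BUDGET

We prove four lemmas before the main theorem. The first limits how far the elite can climb, and the other three supply hard problems.

For the analysis, label the actions so that $\mu(1)\le\dots\le\mu(N)$. Let $\mathcal G$ be the $\sigma$-field generated by the types of all mutants and the values of the global ones. Put

$$
e_t(a)=v_t(a)-\mu(a),\qquad G_t=2\max_{a\in\mathcal A}|e_t(a)|.
$$

The random function $e_t$ is independent of $\mathcal G$ and the earlier iterations, taken together. Hoeffding's inequality gives

$$
\mathbb P\{|e_t(a)|>x\,\xi_t^{-1/2}\}\le2e^{-2x^2}. \tag{2}
$$

Because $Z_t$ minimizes $v_t$,

$$
\mu(Z_t)-\mu(b)\le|e_t(Z_t)|+|e_t(b)|\le G_t\qquad\text{for all }b\in\Lambda(t). \tag{3}
$$

**Lemma 1.** *Condition on $\mathcal G$ and fix times $\sigma<\tau\le n$. Suppose some global mutant of iteration $\tau$ has label at most $m$, where $m\le N$. Let $D=n-\sigma$, and suppose $\xi_t^{-1/2}\le s$ for all $t>\sigma$. Then, for $\theta\in\{1/8,7/8\}$,*

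$$
\mathbb E[\mu(Z_\tau)-\mu(Z_\sigma)\mid\mathcal G]\le Cs\left(m^\theta D^{1-\theta}+\sqrt{\log(N(1+D))}\right).
$$

*If $p=0$, the term $m^\theta D^{1-\theta}$ may be replaced by $H\sqrt{\log(N(1+D))}$, where $H$ counts the mutants with label at most $m$ drawn after iteration $\sigma$.*

**Proof:** Let $M_t=\max_{\sigma\le u\le t}Z_u$ be the largest label held since time $\sigma$. Call $t\in(\sigma,\tau)$ a *record* if $Z_t>M_{t-1}$, and a *low record* if also $Z_t\le m$. At a record, (3) gives

$$
\mu(M_t)-\mu(M_{t-1})\le\mu(Z_t)-\mu(Z_{t-1})\le|e_t(Z_t)|+|e_t(Z_{t-1})|. \tag{4}
$$

Let $I$ be the sum of the left side over the low records, and let $G=\max_{\sigma<t\le n}G_t$. We claim that

$$
\min\{\mu(Z_{\tau-1}),\mu(m)\}\le\mu(Z_\sigma)+I+G.
$$

This is immediate if $Z_\sigma>m$. If $M_{\tau-1}\le m$, every record is low, and $\mu(Z_{\tau-1})\le\mu(M_{\tau-1})=\mu(Z_\sigma)+I$. In the remaining case, the first record $t$ with $Z_t>m$ satisfies $\mu(m)\le\mu(M_t)\le\mu(Z_\sigma)+I+G$.

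The population $\Lambda(\tau)$ contains $Z_{\tau-1}$ and an action of label at most $m$. Hence (3) yields

$$
\mu(Z_\tau)-\mu(Z_\sigma)\le I+2G.
$$

By (2) and a union bound over $ND$ variables, $\mathbb E[G\mid\mathcal G]\le Cs\sqrt{\log(N(1+D))}$. When $p=0$, each low record is set by one of the $H$ mutants, so $I\le HG$. This proves the last assertion.

For general $p$, define

$$
V_t=\frac1s\left(|e_t(Z_{t-1})|+\max_{a>M_{t-1}}\frac{|e_t(a)|}{(a-M_{t-1})^{1/8}}\right),
$$

where an empty maximum is zero. Both $Z_{t-1}$ and $M_{t-1}$ are determined before $e_t$ is drawn. By (2), the maximum exceeds $xs$ with conditional probability at most $2\sum_{d\ge1}\exp(-2x^2d^{1/4})$, which is at most $Ce^{-x^2}$ for $x\ge1$. Thus $\mathbb E[V_t^8\mid\mathcal G]\le C$.

At a low record put $d_t=Z_t-M_{t-1}\ge1$. These increments sum to at most $m$. By (4) and Hölder's inequality,

$$
I\le s\sum_{t\text{ low}}V_t\,d_t^{\theta}\le s\,m^\theta\Bigl(\sum_{\sigma<t<\tau}V_t^{1/(1-\theta)}\Bigr)^{1-\theta}.
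$$

Since $1/(1-\theta)\le8$, Jensen's inequality gives $\mathbb E[I\mid\mathcal G]\le Cs\,m^\theta D^{1-\theta}$. ∎

The next lemma bounds the number of iterations from below.

**Lemma 2.** *Fix any neighborhoods and initial action, and let $N\ge3$. If the expected gap after $n$ iterations is at most $1/40$ for every deterministic $\{0,1\}$-valued cost, then $n\ge\nu^2/2$.*

**Proof:** Give cost $0$ to one uniformly chosen action and cost $1$ to the others. Until that action is encountered, the run agrees with a run on the constant cost $1$, which encounters at most $kn+1$ actions. The average gap is therefore at least $1-(kn+1)/N$. Hence $kn\ge39N/40-1\ge N/2$. ∎

We now construct the climb. Neighborhoods are *symmetric* if $b\in\mathcal N(a)$ implies $a\in\mathcal N(b)$. An *induced path* is a sequence of distinct actions in which two different members are neighbors exactly when they are consecutive. Common random numbers make some comparisons along the path exact, and these comparisons keep the elite from sliding back.

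**Lemma 3.** *Let $0<p<1$. Suppose the neighborhoods are symmetric, have size at most $d$, and contain an induced path $x_0,y_1,x_1,\dots,y_L,x_L$ with $L\ge1$. Let*

$$
q=\left(\frac{3p}{32d}\right)^2,\qquad w=\lceil4L/q\rceil,\qquad 0<h\le\frac1{8L}.
$$

*There is a cost in $[0,1]$, with unique optimum $x_0$, that has the following property. Suppose EPI-MC starts at $x_0$ and runs for at least $2w$ iterations, and fewer than $w/2$ of the last $2w$ iterations have $\xi_t>1/(64h^2)$. Then the expected gap is at least*

$$
Lh\left(\frac12-\frac{6wkL}{N}\right).
$$

**Proof:** Let $\eta$ be a uniform random sign and set

$$
R(x_j,\eta)=\tfrac14+jh+\tfrac14(-1)^j\eta,\qquad R(y_j,\eta)=R(x_j,\eta)+h.
$$

These values lie in $[0,3/4]$. Every other action has cost $1$, so the elite never leaves the path.

During the last $2w$ iterations, compare EPI-MC with the process that discards its global mutants. The two agree unless a global mutant lands on the path. That event has probability at most $2wk(2L+1)/N\le6wkL/N$. It therefore suffices to show that the second process ends at $x_L$, where the gap is $Lh$, with probability at least $1/2$.

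Assign *level* $j$ to both $x_j$ and $y_{j+1}$. The level can fall only by a move from $x_j$ to $y_j$. This move never occurs, because $v_t(y_j)=v_t(x_j)+h$.

Call iteration $t$ *light* if $\xi_t\le1/(64h^2)$, and let $\bar\eta_t$ be its average sign. The variable $\xi_t\bar\eta_t^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality it exceeds $1/4$ with probability at least $3/16$. In a light iteration $4h\le1/(2\sqrt{\xi_t})$, so symmetry gives

$$
\mathbb P\{(-1)^j\bar\eta_t>4h\}\ge3/32.
$$

On this event,

$$
v_t(x_{j+1})<v_t(y_{j+1})<v_t(x_j)<v_t(y_j),
$$

where the last inequality is omitted for $j=0$. Suppose the current level is $j<L$. Independently of the sample, the first mutant is local and equals the next action on the path with probability at least $p/d$. If both events occur, the elite moves to that action, whatever the other local mutants are. A light iteration thus advances the elite with probability at least $\sqrt q$. Two consecutive light iterations raise the level with conditional probability at least $q$.

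Split the last $2w$ iterations into $w$ consecutive pairs. At least $\lceil w/2\rceil$ pairs are entirely light. The final level therefore stochastically dominates $\min\{L,X\}$, where $X$ is binomial with parameters $\lceil w/2\rceil$ and $q$. Its mean $\lambda$ is at least $2L$, and Chebyshev's inequality gives

$$
\mathbb P\{X\le L-1\}\le\frac{\lambda}{(\lambda/2+1)^2}\le\frac12. \qquad ∎
$$

The last lemma accounts for the term $N\log N$. It uses Slud's inequality [14]: if $X$ is binomial with parameters $\xi$ and $1/4$, and $i$ is an integer in $[\xi/4,\xi]$, then

$$
\mathbb P\{X\ge i\}\ge1-\Phi\left(\frac{i-\xi/4}{\sqrt{3\xi/16}}\right),
$$

where $\Phi$ is the standard normal distribution function.

**Lemma 4.** *Let $0\le p<1$ and $\epsilon\le1/40$. If $N$ exceeds an absolute constant, every $\epsilon$-accurate schedule has $B\ge N\log N/(12800\,\epsilon^2)$.*

**Proof:** Take $\mathcal N(a)=\mathcal A$, so that all mutants are independent and uniform. One action $a^*$ has deterministic cost $3/4-4\epsilon$. The others have independent Bernoulli costs with mean $3/4$.

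Let $w=\lceil\nu^2/4\rceil$. Lemma 2 gives $w\le n$. Suppose at least $w/2$ of the last $w$ iterations are *light*, now meaning that $\xi_t\le\log N/(1600\epsilon^2)$.

Call an action *lucky* in iteration $t$ if its sample mean is below $3/4-4\epsilon$. Apply Slud's inequality to its number of zero costs, with $i=\lfloor\xi_t(1/4+4\epsilon)\rfloor+1$. In a light iteration, each action other than $a^*$ is lucky, independently, with probability at least

$$
1-\Phi\bigl(2.4\,(1+\sqrt{\log N}/10)\bigr)\ge N^{-1/10}
$$

for large $N$. By a Chernoff bound and $w\le N$, with probability $1-o(1)$ each of these light iterations has at least $\sqrt N$ lucky actions. Together they draw at least $kw/2\ge N/8$ mutants. Hence, with probability $1-o(1)$, some mutant is lucky, and $a^*$ is not the elite after that iteration. The error terms are uniform in $k$, $\epsilon$ and the schedule.

The probability that $a^*$ is drawn as a mutant in the last $w-1$ iterations is at most $(w-1)k/N\le1/4$. Thus $Z_n\ne a^*$ with probability at least $1/2$ for large $N$, and the expected gap is at least $2\epsilon$. This contradicts accuracy. So more than $w/2$ of the last $w$ iterations are not light, and $B\ge(kw/2)\log N/(1600\epsilon^2)$. ∎

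We can now determine the optimal budget.

**Theorem 1.** *Fix $p\in[0,1)$. For all sufficiently large $N$, all $1\le k\le N$ and all $0<\epsilon\le1/40$,*

$$
B^*(N,k,\epsilon)=
\begin{cases}
\Theta\bigl((N^{3/2}/\sqrt k+N\log N)/\epsilon^2\bigr),&0<p<1,\\[2pt]
\Theta\bigl(N\log N/\epsilon^2\bigr),&p=0.
\end{cases}
$$

*The implied constants depend only on $p$. For a suitable $K(p)$, schedule (1) is $\epsilon$-accurate and has a budget of this order. Any schedule that dominates (1) termwise is also $\epsilon$-accurate.*

**Proof:** *Cost of the schedule.* Comparison with integrals gives $\sum_{u\ge0}f(u)\le4\nu^3$ and $\sum_{u\ge0}g(u)\le\pi\nu^2\log N$. Rounding adds at most $(k+1)n\le CN/\epsilon^2$ evaluations. Since $k\nu^3=N^{3/2}/\sqrt k$ and $k\nu^2=N$, the budget has the stated order.

*Accuracy.* Put $\epsilon'=\epsilon/\sqrt K$ and $s(u)=\epsilon'(f(u)+g(u))^{-1/2}$. This function is increasing. The only property of the sample sizes that we use is $\xi_{n-u}^{-1/2}\le s(u)$.

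Let $J=\lfloor\log_2\nu^2\rfloor$. For $0\le j\le J$, let $\tau_j$ be the last iteration containing a global mutant of label at most $2^j$, with $\tau_j=0$ if there is none. These times are $\mathcal G$-measurable and satisfy $\tau_0\le\dots\le\tau_J$. With $D_j=n-\tau_j$,

$$
\mathbb P\{D_j\ge u\}\le\exp\bigl(-(1-p)2^ju/\nu^2\bigr). \tag{5}
$$

So $D_j$ is stochastically dominated by $T\nu^2/2^j$, where $T$ is exponential with rate $1-p$. Also $\mathbb P\{\tau_0=0\}\le\epsilon/2$.

On the event $\tau_0\ge1$, split the gap as

$$
\bigl(\mu(Z_{\tau_0})-\mu(1)\bigr)+\sum_{j<J}\bigl(\mu(Z_{\tau_{j+1}})-\mu(Z_{\tau_j})\bigr)+\bigl(\mu(Z_n)-\mu(Z_{\tau_J})\bigr).
$$

By (3), the first term is at most $G_{\tau_0}$ and the last is at most $\sum_{t>\tau_J}G_t$. To each middle term with $\tau_j<\tau_{j+1}$, apply Lemma 1 with $m=2^{j+1}$. Use $\theta_j=7/8$ if $2^j\le\nu$ and $\theta_j=1/8$ otherwise. Since the gap never exceeds $1$, we obtain

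$$
\mathbb E\,\mu(Z_n)-\mu^*\le\frac\epsilon2+C\sum_{j<J}\mathbb E\,P_j+C\sum_{j\le J}\mathbb E\,Q_j+C\,\mathbb E[D_JQ_J], \tag{6}
$$

where

$$
P_j=s(D_j)\,2^{j\theta_j}D_j^{1-\theta_j},\qquad Q_j=s(D_j)\sqrt{\log(N(1+D_j))}.
$$

Consider $Q_j$ first. With $y=(1+D_j)/\nu^2$, we have $\log(N(1+D_j))\le2(1+y)\log N$. Using $s\le\epsilon'g^{-1/2}$ gives

$$
Q_j\le\sqrt2\,\epsilon'y^{1/4}(1+y).
$$

By (5), $y$ is stochastically dominated by $(1+T)2^{-j}$. Hence

$$
(\mathbb E\,Q_j^2)^{1/2}\le C\epsilon'2^{-j/4}. \tag{7}
$$

Also, $D_J$ is dominated by $2T$. By the Cauchy–Schwarz inequality, the last two terms of (6) total at most $C\epsilon'$.

Now suppose $p>0$, and put $z=2^j/\nu$. Using $s\le\epsilon'f^{-1/2}$ and (5),

$$
\mathbb E\,P_j\le\epsilon'z^{2\theta_j-1}\,\mathbb E\bigl[T^{1-\theta_j}(1+T/z)^{2/3}\bigr]\le
\begin{cases}C\epsilon'z^{1/12},&z\le1,\\ C\epsilon'z^{-3/4},&z>1.\end{cases}
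$$

The values of $z$ form a geometric sequence, so these bounds sum to at most $C\epsilon'$.

If $p=0$, Lemma 1 lets us replace $P_j$ by $H_jQ_j$, where $H_j$ counts the mutants of label at most $2^{j+1}$ drawn after iteration $\tau_j$. Read the mutants in reverse order. Each one with label at most $2^{j+1}$ has label at most $2^j$ with probability $1/2$, so $\mathbb P\{H_j\ge i\}\le2^{-i}$. The Cauchy–Schwarz inequality and (7) give $\sum_j\mathbb E[H_jQ_j]\le C\epsilon'$.

In both cases (6) is at most $\epsilon/2+C\epsilon/\sqrt K$, which is at most $\epsilon$ for large $K$.

*Lower bound.* Lemma 4 settles the case $p=0$, so let $p>0$. Use the neighborhoods of a path through all $N$ actions, for which $d=2$. In the notation of Lemma 3, set

$$
L=\lfloor\sqrt q\,\nu/11\rfloor,\qquad h=5\epsilon/L. \tag{8}
$$

If $L=0$, then $\nu\le C$ and $N^{3/2}/\sqrt k=N\nu\le CN$, so Lemma 4 is again enough.

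Otherwise $w\le5L/q$, which gives

$$
2w\le\frac{10\nu^2}{121},\qquad\frac{6wkL}N\le\frac{30}{121}<\frac14.
$$

By Lemma 2, an $\epsilon$-accurate schedule has $n\ge2w$. The gap in Lemma 3 would exceed $5\epsilon/4$, so the hypothesis on the sample sizes in that lemma must fail. That is, at least $w/2$ of the last $2w$ iterations satisfy

$$
\xi_t>\frac{L^2}{1600\,\epsilon^2}. \tag{9}
$$

Since $w\ge4L/q$ and $L\ge\sqrt q\,\nu/22$,

$$
B\ge\frac{kL^3}{800\,q\,\epsilon^2}\ge c\,\sqrt q\;\frac{N^{3/2}}{\sqrt k\,\epsilon^2}, \tag{10}
$$

with an absolute constant $c$. Combining (10) with Lemma 4 completes the proof. ∎

*Remark.* Theorem 1 also holds when the costs of distinct actions are required to be independent. Only Lemma 3 needs a change. Use a one-way path with $\mathcal N(x_j)=\{x_{j+1}\}$ for $j<L$ and $\mathcal N(x_L)=\{x_L\}$. Give $x_j$ the cost $\frac14+jh+\frac14\eta_j$, with independent signs $\eta_j$. Local mutation cannot lower the index $j$. A light iteration raises it with probability at least $3p/64$, since it suffices that the first mutant be local, $\bar\eta_j>4h$ and $\bar\eta_{j+1}\le0$. The rest of the proof applies with $d=2$.

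## IV. POWER-LAW SCHEDULES AND R&D PORTFOLIOS

In this section $p\in(0,1)$ is fixed. We first consider schedules of the form used in [1].

**Corollary 1.** *Let $N$, $k$ and $\epsilon$ be as in Theorem 1, and fix $\gamma\ge0$. Every $\epsilon$-accurate schedule $\xi_t=\lceil\beta t^\gamma\rceil$, with any $\beta>0$ and any horizon, has*

$$
B\ge c\,\frac{N^2}{k\epsilon^2},
$$

*where $c$ depends only on $p$ and $\gamma$. If $k\le N/\log^2N$, a constant schedule attains this bound within a factor $O(\log(1/\epsilon))$.*

**Proof:** If $L=0$ in (8), then $N^2/k\le CN$ and Lemma 4 applies. Otherwise (9) and monotonicity give $\xi_n\ge c\nu^2/\epsilon^2$. Every $t\ge n/2$ has $\xi_t\ge2^{-\gamma-1}\xi_n$, and $n\ge\nu^2/2$ by Lemma 2. Thus $B\ge ck\nu^4/\epsilon^2$.

For the converse, $k\le N/\log^2N$ implies $f(u)+g(u)\le\nu^2+\nu\log N\le2\nu^2$. The constant sample size $\lceil2K\nu^2/\epsilon^2\rceil$ therefore dominates (1). ∎

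In [1], the condition $\gamma>2$ arises from summing Berry–Esseen error terms. The next result shows that it is also the exact threshold for keeping an optimal cost uniformly over action spaces of all sizes.

**Corollary 2.** *Fix $k$ and $\gamma\ge0$, and let $\xi_t=\lceil t^\gamma\rceil$. Start EPI-MC from an optimal action at time $n$. Let $\Gamma(n)$ be the supremum of the expected gap at time $2n$ over all problems with finitely many actions and costs in $[0,1]$. Then $\Gamma(n)\to0$ if and only if $\gamma>2$.*

**Proof:** By (2) and (3), applied to the $k+1$ members of $\Lambda(t)$, the expected cost rises by at most $O(\xi_t^{-1/2})$ in iteration $t$, uniformly over problems. Hence $\Gamma(n)=O(n^{1-\gamma/2})$.

For $\gamma\le2$ and large $n$, apply Lemma 3 with $d=2$, $L=\lfloor qn/10\rfloor$ and $h=1/(16n)$. Then $2w\le n$, and $\xi_t\le4n^2=1/(64h^2)$ for all $t\le2n$. Choosing $N\ge24wkL$ gives $\Gamma(n)\ge Lh/4$, which is bounded away from zero. ∎

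The climb also occurs in the R&D portfolio model of [1]. There, a portfolio $a\in\{0,1\}^M$ changes the technology vector from $\rho_0$ to $\rho_1$, with $\rho_{1,i}=\rho_{0,i}+a_iW_i$, and the cost is a function of $\rho_1$. We take $M$ even and fund exactly $M/2$ projects, so that $N=\binom M{M/2}$. A local mutation exchanges one funded project for one unfunded project.

**Corollary 3.** *Fix $k$, and let $M$ be large and $\epsilon\le1/40$. Suppose a schedule has expected gap at most $\epsilon$ on all such portfolio problems with costs in $[0,1]$. Then*

$$
B\ge c\,\frac{N^{3/2}}{M^2\epsilon^2},
$$

*where $c$ depends only on $p$ and $k$.*

**Proof:** The neighborhoods are symmetric, with $d=M^2/4$. Group the projects in pairs. The portfolios that fund project 1 and exactly one project from each pair induce a cube of dimension $M/2-1$.

Evdokimov's theorem, reproved in [15], states that the cube of dimension $r\ge2$ contains an induced cycle of length at least $c_02^r$, for an absolute $c_0>0$. The value of $L$ in (8) is now $O(2^{M/2}/M^2)$, and it is at least $1$ for large $M$. So our cube contains the induced path required by Lemma 3.

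Take $\rho_0=0$, $W_1=2+\eta$, and $W_i=1$ for $i>1$. Then $\rho_1$ determines the portfolio, and it also determines $\eta$ whenever project 1 is funded. The costs in Lemmas 2 and 3 are therefore functions of $\rho_1$. The derivation of (10) applies with $\sqrt q=3p/(8M^2)$. ∎

Up to factors polynomial in $M$, the worst case thus takes $2^{3M/2}/\epsilon^2$ evaluations, while enumeration takes $2^M/\epsilon^2$.

## V. DISCUSSION

For fixed $k$ and $0<p<1$, the worst-case budget of EPI-MC has order $N^{3/2}/\epsilon^2$. The excess over enumeration comes from local mutation, and no deterministic schedule removes it. A larger population reduces it by the factor $\sqrt k$, until $k$ reaches about $N/\log^2N$. Below that population size, (9) shows that a final burst is unavoidable. An order-optimal schedule averages $O(\nu/\epsilon^2)$ samples per iteration, but it needs order $\nu^2/\epsilon^2$ samples in each of order $\nu$ iterations near the end.

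These are worst-case statements. We have not optimized the constants, and the results say nothing against local search on well-structured problems such as the fuel cell instances of [1] may be. They do not cover sample sizes that adapt to the data or selection with an acceptance margin. The transition between the two cases of Theorem 1 as $p$ tends to zero with $N$ remains open, as does the corresponding budget for policy switching over several states.
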